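# The Cost of Continuous Interpolation for Inexact Blackbox Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Vlastelica et al. (2020) interpolate the piecewise constant loss of a combinatorial solver continuously with two solver calls, whatever the number $N$ of weights. Their solver is exact and their loss is linearized. We prove lower bounds for deterministic, memoryless schemes that report the value of an interpolant and leave the loss unchanged far from its jumps. For $(1+\varepsilon)$-approximate solvers, with any $\varepsilon>0$, a continuous order-preserving interpolation costs exactly $N+1$ calls in the worst case, even if the calls are adaptive. The same holds for an exact solver and convex quadratic losses seen only through values and gradients at the solver's outputs. In that case, joint continuity in the weights and the loss can replace order preservation. Without either hypothesis, reducing the jumps by a fixed integer factor $m\ge2$ costs $\Theta(N^{1-1/m})$ parallel calls, and halving them costs $\Theta(\sqrt N)$ adaptive calls.

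## 1 Introduction

A solver inside a neural network makes the loss a piecewise constant function of the solver's weights. Vlastelica et al. (2020) replace this function by a continuous interpolation $f_\lambda$ and differentiate that instead. Two solver calls give both the value and the gradient of $f_\lambda$. By comparison, finite differences in $N$ weights take $N+1$ calls, which is out of reach for most applications.

The construction has two ingredients: the solver is exact, and the loss is replaced by an affine function. Both are restrictive. Large instances are handled by heuristics, and the authors name approximate solvers as a case in which their guarantees break. Linearizing at the current output changes the interpolant whenever the output changes. One may therefore hope for a better formula that removes either restriction at the price of a few more calls.

In this paper, we show that **no constant number of calls suffices** for a deterministic scheme without memory. We consider approximate solvers with an affine loss, and an exact solver with a quadratic loss that is observed only at the solver's outputs. The interpolant must agree with the loss far from its jumps. In both settings, schemes that report its value have the following worst-case costs.

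| Goal | Restriction on the scheme | Calls |
|---|---|---|
| Continuity | order-preserving; calls may be adaptive | exactly $N+1$ |
| Jumps divided by a fixed $m\ge2$ | parallel calls | $\Theta(N^{1-1/m})$ |
| Jumps halved | none | $\Theta(\sqrt N)$ |

The main difficulty is adaptivity. A scheme may choose each call from earlier answers, so its output at one input can depend on exponentially many potential calls. Adaptivity does help: for two-valued losses and $m=3$, we lower the cost from order $N^{2/3}$ to $O(\sqrt N\log N)$. A cohomological argument shows that, for order-preserving continuous interpolation, it **does not save a single call**.

We also treat procedures that return only the gradient of a piecewise affine interpolant. They need $N+1$ calls if the calls are parallel and local, and $\Omega(\log N)$ calls in general.

## 2 Related Work

**Motivated by solver layers.** Paulus et al. (2024) identify $f_\lambda$ as a Lagrange–Moreau envelope and observe that moving the point of linearization makes the envelope discontinuous. Berthet et al. (2020) smooth the solver by random perturbations and estimate the result by sampling. Vivier-Ardisson et al. (2025) obtain guarantees for local search by opening the solver and turning its moves into a Markov chain. We know of no earlier lower bound on the number of adaptive calls needed for continuous interpolation.

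**Motivated by oracle complexity.** Kornowski & Shamir (2021), Jordan et al. (2023) and Kornowski (2026) prove lower bounds for turning a Lipschitz function into one with a controlled Lipschitz gradient. Their input is already continuous. Our input is discontinuous, and we impose no modulus of continuity on the output.

**Motivated by topology and rounding.** Interpolation on a triangulation uses $N+1$ values (Kuhn, 1960). For local averages with fixed nodes and continuous weights, its optimality is a classical consequence of the Lebesgue covering theorem. Kahn et al. (1984) proved that a non-evasive simplicial complex is contractible. Observation 2 below is a version of their induction for real variables, and Observation 3 applies it to a family of sets. Our rounding maps are variants of the secluded partitions of Hoza & Klivans (2018) and Vander Woude et al. (2022, 2023). The counting step in Theorem 2 follows the load bound for quorum systems (Naor & Wool, 1998).

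## 3 Method

A *black box* consists of a solver $y\colon\mathbb R^N\to Y$, where $Y\subset\mathbb R^N$ is finite, and a loss $L$. Its *landscape* is
$$u(w)=L\bigl(y(w)\bigr).$$
A *call* at $q\in\mathbb R^N$ returns $y(q)$, $L(y(q))$ and $\nabla L(y(q))$.

A *scheme* for a class of black boxes receives $w$, makes at most $k$ calls and outputs a number $F(w)$. It is deterministic and keeps no memory between inputs. It knows the class, has unlimited computing power, and may place its calls adaptively anywhere in $\mathbb R^N$. The scheme is *parallel* if the call locations depend only on $w$.

The lower bounds concern two classes.

**Example 1 (Approximate solvers).** Fix $\varepsilon>0$, a set $Y\subseteq\{0,1\}^N$ and an affine loss $L$. Write $h(w)=\min_{y\in Y}w\cdot y$. Assume that some positive weight vector $w^*$ with $h(w^*)>0$ has two optimal solutions $y^0,y^1$ with $L(y^0)<L(y^1)$. The class consists of all solvers with finitely many polyhedral pieces that satisfy
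$$w\cdot y(w)\le h(w)+\varepsilon|h(w)|\qquad\text{for all }w.$$

**Example 2 (Quadratic losses).** Let $Y=\{e_0,e_1,\dots,e_N\}$, where $e_0=0$ and the others are the unit vectors. The solver is exact and breaks ties by the smallest index. The class consists of the convex quadratic losses
$$L_x(y)=\sum_{i=0}^N x_iy_i^2,\qquad x\in[0,1]^{N+1},\qquad y_0:=1-\sum_{i=1}^Ny_i .$$
The scheme learns about $x$ only through calls, just as a layer learns about the rest of a network only through the values and gradients passed to it.

### 3.1 Properties and Cost of an Interpolation

Let $B(w,r)$ be the closed $\ell_\infty$-ball, and write $\operatorname{osc}_Kg=\sup_Kg-\inf_Kg$. Fix an arbitrary $\delta>0$. The first two properties are required for every black box in the class and every $w$.

**Property B1 (Faithfulness).** If $u$ is constant on $B(w,\delta)$, then $F(w)=u(w)$.

**Property B2 ($\eta$-continuity).** We have
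$$\lim_{r\to0}\ \operatorname{osc}_{B(w,r)}F\ \le\ \eta\cdot\operatorname{osc}_{B(w,\delta)}u .$$

Thus $0$-continuity is ordinary continuity, while the raw landscape $F=u$ is $1$-continuous. The other two properties describe how $F$ responds to a change of the black box.

**Property B3 (Order preservation).** If two black boxes in the class satisfy $u\le u'$ everywhere, then $F\le F'$ everywhere.

**Property B4 (Stability, for Example 2).** The output is jointly continuous in $(w,x)$.

**Remark 1.** These properties are modeled on $f_\lambda$. For an exact solver and an affine loss $f$ with gradient $g$,
$$f_\lambda(w)=f(0)+\frac{h(w+\lambda g)-h(w)}{\lambda}=\int_0^1u(w+s\lambda g)\,\mathrm ds .$$
The second equality holds because $s\mapsto h(w+s\lambda g)$ is piecewise affine with slope $\lambda g\cdot y(w+s\lambda g)$. The middle expression shows that $f_\lambda$ is jointly continuous in $w$ and $f$. The integral shows that it is faithful for $\delta\ge\lambda\|g\|_\infty$, and that it preserves order among exact solvers with the same $f$.

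**Theorem 1.** *A faithful scheme with $k$ adaptive calls has $k\ge N+1$ in each of the following cases:*

1. *the class is that of Example 1 or 2, and the scheme is order-preserving and $\eta$-continuous for some $\eta<1/N$;*
2. *the class is that of Example 2, and the scheme is stable.*

The bound is attained. Linear interpolation of $u$ on a triangulation of mesh at most $\delta$ makes $N+1$ parallel calls and satisfies B1–B4 with $\eta=0$.

**Remark 2.** The hard weights in Example 1 are large compared with $\delta/\varepsilon$, by a factor $O(N^2\|w^*\|_\infty/h(w^*))$. Equivalently, at a fixed scale of weights, the bounds apply for all sufficiently small $\delta$.

### 3.2 Efficient Reduction of Jumps

Making the jumps smaller is much cheaper than removing them. We first give the algorithm. Fix an integer $m\ge2$, rescale so that $\delta=2$, and set
$$b=\lfloor N^{1/m}\rfloor,\qquad M=2N,\qquad \rho=\frac1{2mM}.$$
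Number the words $j\in[b]^{m-1}$ by $0,\dots,b^{m-1}-1$. Each word defines a rounding map $R_j\colon\mathbb R^N\to\mathbb R^N$. Starting with $\sigma_0$ equal to the number of $j$, put
$$z_i=\Bigl\lfloor w_i+\frac{\sigma_{i-1}}M\Bigr\rfloor,\qquad R_j(w)_i=z_i-\frac{\sigma_{i-1}}M,\qquad\sigma_i=\sigma_{i-1}+z_i\qquad(i=1,\dots,N).\tag{1}$$
Note that $\|R_j(w)-w\|_\infty<1$.

> **Algorithm 1.** On input $w$:
>
> 1. Set $K_r(w)=B(w,(m-r)\rho)$ for $r=1,\dots,m$. The *excess* of a word $j$ is $|R_j(K_1(w))|-1$.
> 2. For $r<m$ and $p\in[b]^{r-1}$, let $c_w(p)$ be the smallest $c\in[b]$ that minimizes the total excess of the words beginning with $(p,c)$. Let $Q_r(w,p)$ be the union of $R_j(K_r(w))$ over all words $j$ beginning with $(p,c_w(p))$.
> 3. For $p\in[b]^{m-1}$, let $Q_m(w,p)=\{R_p(w)\}$.
> 4. Call the black box at all points of these sets and return
> $$F(w)=\frac1m\sum_{r=1}^mF_r(w),\qquad F_r(w)=\max_{p\in[b]^{r-1}}\ \min_{q\in Q_r(w,p)}u(q).$$

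The output is still piecewise constant, but its steps are smaller. The next theorem shows that the number of calls has the optimal order. Its lower bounds assume neither B3 nor B4.

**Theorem 2.** *Let $m\ge2$ be an integer.*

1. *Algorithm 1 is faithful, parallel and order-preserving, and it makes at most $2mN^{1-1/m}$ calls. It is $1/m$-continuous for every landscape. More precisely,*
$$\operatorname{osc}_{B(w,\,\delta/(16mN))}F\le\tfrac1m\operatorname{osc}_{B(w,\delta)}u .$$
2. *For Example 1 or 2, a faithful parallel scheme that is $\eta$-continuous for some $\eta<1/(m-1)$ has $k\ge(N+1)^{1-1/m}$.*
3. *For Example 1 or 2, any faithful scheme that is $\eta$-continuous for some $\eta<1$ has $k\ge\sqrt{N+1}$.*

Letting $m\to\infty$ in part 2 shows that faithful, continuous parallel schemes also need $N+1$ calls. The word "parallel" cannot be removed from part 2, as the following result shows for Example 1 with $|Y|=2$.

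**Proposition 1.** *For $N\ge2$ and landscapes with values in a known two-element set, there is a faithful, $1/3$-continuous scheme with $O(\sqrt N\log N)$ adaptive calls.*

### 3.3 Computing Only the Gradient

A backward pass need not know the value of the function that it differentiates. This freedom does not restore a constant number of calls.

**Theorem 3.** *Assign to each black box of Example 1 or 2 a continuous, piecewise affine function $F$ satisfying B1. Suppose that a deterministic, memoryless procedure with $k$ calls outputs $\nabla F(w)$ for almost every $w$.*

1. *Then $2^{k+1}\ge N-1$. In particular, two calls do not suffice for $N\ge10$.*
2. *If the calls are parallel and lie in $B(w,\delta)$, then $k\ge N+1$.*

Here "piecewise affine" means that there are finitely many polyhedral pieces in each bounded set. All proofs are in the appendix.

## 4 Benchmark Problems

The three tasks of Vlastelica et al. (2020) use the Hamming distance to a label, which is affine on $\{0,1\}^N$. Suppose that the label is optimal for one positive weight vector and not for another. Between the two, it ties with a solution of larger loss, so Example 1 applies. For their largest instances, we obtain the following lower bounds on the number of calls.

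| Problem | $N$ | Theorem 1 | Theorem 2(3) | Theorem 3(1) |
|---|---|---|---|---|
| Shortest path | 900 | 901 | 31 | 9 |
| Traveling salesman | 780 | 781 | 28 | 9 |
| Perfect matching | 1104 | 1105 | 34 | 10 |

These numbers concern a layer with $N$ free weights that must work for every $(1+\varepsilon)$-approximate solver. They do not describe a particular heuristic, and they do not rule out successful training with a discontinuous surrogate.

## 5 Discussion

For approximate solvers, the cost of faithful, order-preserving, continuous interpolation rises from two calls to the cost of finite differences. For unrestricted adaptive schemes, we only locate the cost of continuity between $\sqrt{N+1}$ and $N+1$. For adaptive procedures that return only a gradient, the gap is wider. Our bounds do not cover fresh randomness, memory across inputs, or an exact solver with a nonlinear loss given explicitly in advance.

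## A Appendix

### A.1 Topological Tools

Let $n=N+1$. Index coordinates by $0,\dots,N$, and let
$$\Delta=\Bigl\{t\in[0,1]^n:\ \sum_it_i=1\Bigr\},$$
with relative interior $\Delta^\circ$. We use three standard tools.

**KKM lemma** (Knaster et al., 1929). Let $C_0,\dots,C_N\subseteq\Delta$ be closed. If each $t\in\Delta$ lies in $C_i$ for some $i\in\operatorname{supp}t$, then the sets have a common point.

**Topological Radon theorem** (Bajmóczy & Bárány, 1979). Every continuous map $\Delta\to\mathbb R^{N-1}$ identifies two points with disjoint supports.

**Cohomology with compact supports.** On locally compact Hausdorff spaces, compactly supported sheaf cohomology $H_c^*$ with rational coefficients has the following properties.

- (C1) It is a contravariant functor for proper continuous maps.
- (C2) $H_c^*((0,1])=0$ and $H_c^N(\mathbb R^N)\ne0$.
- (C3) If $p\colon X\to X'$ is continuous and $H_c^*(p^{-1}(s))=0$ for every $s\in X'$, then $H_c^*(X)=0$.

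Property (C3) follows from base change for $Rp_!$ and the composition rule for direct images with proper support (Kashiwara & Schapira, 1990, §2.6). It does not require $p$ to be proper.

### A.2 Preliminary Observations

We first reduce both examples to a problem about decision trees. Such a tree reads coordinates of $x$ one at a time, each exactly, and may branch arbitrarily on the values read. Its depth is the largest number of coordinates it reads.

**Observation 1.** *A faithful scheme with $k$ calls defines a function $G(t,x)$, for $t\in\Delta$ and $x\in\{0,1\}^n$, with the following properties.*

- *(G1) Each $G(t,\cdot)$ has a decision tree of depth at most $k$. For a parallel scheme, the set of coordinates read depends only on $t$.*
- *(G2) If $c\in\{0,1\}$ and $x_i=c$ for all $i\in\operatorname{supp}t$, then $G(t,x)=c$.*
- *(G3) Suppose that the scheme is $\eta$-continuous and $\eta'>\eta$. In every sufficiently fine triangulation of $\Delta$, any two vertices $v,v'$ of a common simplex satisfy $|G(v,x)-G(v',x)|\le\eta'$ for all $x\in\{0,1\}^n$.*

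*If the scheme is order-preserving, then $G$ is nondecreasing in $x$. In Example 2, $G$ is defined for all $x\in[0,1]^n$, satisfies (G1) and (G2) there, and is continuous if the scheme is stable.*

**Proof.** For a center $w^\circ$ chosen below, let $D_i$ be the set of all $w$ for which $i$ is the smallest index minimizing $(w-w^\circ)\cdot e_i$. The cells $D_0,\dots,D_N$ partition $\mathbb R^N$. Define
$$w(t)=w^\circ+3n\delta\,(t_0-t_1,\dots,t_0-t_N).$$
This is an affine bijection from the affine hull of $\Delta$ onto $\mathbb R^N$.

If $t\in\Delta$ and $t_i=0$, choose $j$ with $t_j\ge1/n$. Then $(w(t)-w^\circ)\cdot(e_i-e_j)\ge3\delta$. Since $\|e_i-e_j\|_1\le2$,
$$t_i=0\quad\Longrightarrow\quad B\bigl(w(t),\tfrac54\delta\bigr)\cap D_i=\emptyset.\tag{2}$$

In Example 2, take $w^\circ=0$. A call in $D_i$ returns $e_i$, the value $x_i$ and the gradient $2x_i\nabla y_i$, so its answer depends only on $x_i$. Let $G(t,x)=F(w(t))$ for the loss $L_x$.

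In Example 1, take $w^\circ=\mu w^*$, $s=(3n+2)\delta$ and $C=B(w^\circ,s)$. For $w\in C$ and $c\in\{0,1\}$,
$$w\cdot y^c-h(w)\le2Ns,\qquad h(w)\ge\mu h(w^*)-Ns .$$
Thus both $y^0$ and $y^1$ are admissible answers throughout $C$ once $\mu h(w^*)\ge Ns(1+2/\varepsilon)$. For $x\in\{0,1\}^n$, consider the solver that returns $y^{x_i}$ on $C\cap D_i$ and the lexicographically first optimum outside $C$. It belongs to the class. The answer to a call depends on at most one coordinate of $x$, determined by the location of the call. For this solver, put
$$G(t,x)=\frac{F(w(t))-L(y^0)}{L(y^1)-L(y^0)} .$$
Note that $B(w(t),\delta)\subseteq C$ for all $t\in\Delta$.

In both examples, (G1) is now clear, and (G2) follows from (2) and B1. For (G3), Property B2 gives each $t$ a neighborhood on which all of the finitely many functions $G(\cdot,x)$ oscillate by at most $\eta'$. Any mesh below a Lebesgue number of this cover works. The remaining claims follow from B3 and B4, since the landscape is nondecreasing in $x$. ∎

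**Observation 2.** *Let $d\ge1$ and let $A\subseteq[0,1]^d$ be closed. If membership in $A$ is decided by a tree of depth less than $d$, then $H_c^*(A\cap(0,1]^d)=0$.*

**Proof.** We use induction on $d$. If the tree reads nothing, then $A\cap(0,1]^d$ is empty or equals $(0,1]^d$. The claim then follows from (C2) and (C3).

Otherwise $d\ge2$, and the tree starts by reading some $x_i$. Project the locally compact space $A\cap(0,1]^d$ onto this coordinate. The fiber over $s$ is $A_s\cap(0,1]^{d-1}$, where the slice $A_s$ is closed and is decided by a tree of depth less than $d-1$. By induction, every fiber has vanishing $H_c^*$. Now apply (C3). ∎

**Observation 3.** *Let $Z\subseteq\Delta\times[0,1]^n$ be closed. Suppose that $(t,\mathbf1)\in Z$ for all $t$, and that $(t,x)\notin Z$ whenever $x$ vanishes on $\operatorname{supp}t$. Then some slice $Z_t=\{x:(t,x)\in Z\}$ has no decision tree of depth less than $n$.*

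**Proof.** Suppose that every slice has such a tree. Let
$$Z^\circ=Z\cap\bigl(\Delta^\circ\times(0,1]^n\bigr).$$
Observation 2 and (C3), applied to the projection onto $\Delta^\circ$, give $H_c^*(Z^\circ)=0$.

By hypothesis, $\sum_it_ix_i>0$ on $Z$. We can therefore define continuous maps $\iota\colon\Delta\to Z$ and $\varphi\colon Z\to\Delta$ by
$$\iota(t)=(t,\mathbf1),\qquad\varphi(t,x)=\frac{(t_0x_0,\dots,t_Nx_N)}{\sum_it_ix_i}.$$
Both $\Delta$ and $Z$ are compact, $\iota^{-1}(Z^\circ)=\Delta^\circ$ and $\varphi^{-1}(\Delta^\circ)=Z^\circ$. Hence the restrictions $\Delta^\circ\to Z^\circ\to\Delta^\circ$ are proper. Their composition is the identity. By (C1), the identity of $H_c^N(\Delta^\circ)$ factors through $H_c^N(Z^\circ)=0$. Since $\Delta^\circ$ is homeomorphic to $\mathbb R^N$, this contradicts (C2). ∎

For a triangulation of $\Delta$, let $\beta_v(t)$ denote the barycentric weight of the vertex $v$ at $t$. Each $\beta_v$ is continuous. The vertices with $\beta_v(t)>0$ lie in a common simplex and satisfy $\operatorname{supp}v\subseteq\operatorname{supp}t$.

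### A.3 Proof of Theorem 1

**Proof of case 1.** Choose $\eta<\eta'<1/N$. Take a barycentric subdivision of a triangulation that is fine enough for (G3). Its vertices have colors $c(v)\in\{0,\dots,N\}$ that are distinct within each simplex. Set
$$A_v=\bigl\{x\in\{0,1\}^n:\ G(v,x)\ge1-c(v)\eta'\bigr\}.$$
By (G3), $A_v\subseteq A_{v'}$ whenever $v,v'$ share a simplex and $c(v)<c(v')$.

For $x\in[0,1]^n$, let $\bar x$ be the indicator vector of $\{i:x_i\ge1/2\}$. Define
$$Z=\bigcup_v\ \{t:\beta_v(t)\ge1/n\}\times\{x:\bar x\in A_v\}.$$
Order preservation makes $A_v$ upward closed. Thus $\{x:\bar x\in A_v\}$ is a finite union of closed boxes, and $Z$ is closed.

Every $t$ has a vertex with $\beta_v(t)\ge1/n$, and all thresholds $1-c(v)\eta'$ lie in $(0,1]$. By (G2), $Z$ satisfies the hypotheses of Observation 3.

For fixed $t$, the sets $A_v$ that contribute to $Z_t$ are nested. Hence $Z_t=\{x:\bar x\in A_v\}$ for a single vertex $v$. By (G1), this set has a decision tree of depth at most $k$. Observation 3 gives $k\ge n$. ∎

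**Proof of case 2.** The set $Z=\{(t,x):G(t,x)\ge1/2\}$ is closed by stability. It satisfies the hypotheses of Observation 3 by (G2), and its slices have depth at most $k$ by (G1). Again $k\ge n$. ∎

### A.4 Proof of Theorem 2

Write $J=b^{m-1}\le N$ for the number of words.

**Observation 4.** *Every axis-parallel cube $K$ of side less than $1/M$ satisfies $\sum_j|R_j(K)|\le J+N$.*

**Proof.** Consider all sequences $(j,z_1,\dots,z_i)$ that arise in (1) for some $w\in K$. We claim that they have distinct values of $\sigma_i$, all contained in a set of $J+i$ consecutive integers. This holds for $i=0$. Assume it for $i-1$, where $i\le N$.

The numbers $w_i+\sigma_{i-1}/M$ lie in an interval of length less than $(J+i-1)/M<1$. Hence $z_i$ takes at most two values, and they are consecutive. This proves the claim about the range of $\sigma_i$.

Two different extensions of the same sequence have different $z_i$, and so different $\sigma_i$. For extensions of different sequences, we may assume $\sigma_{i-1}<\sigma'_{i-1}$. Then $w_i+\sigma_{i-1}/M<w'_i+\sigma'_{i-1}/M$ for all $w,w'\in K$. Therefore $z_i\le z_i'$ and $\sigma_i<\sigma_i'$.

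There are thus at most $J+N$ complete sequences, and each determines the pair $(j,R_j(w))$. ∎

**Proof of part 1.** The cube $K_1(w)$ has side $2(m-1)\rho<1/M$. By Observation 4, the total excess is at most $N$. For each $r<m$, the words selected in Step 2 therefore have total excess at most $N/b$. Apart from the $J$ points $R_j(w)$, each such $r$ contributes at most $N/b$ calls. Since $b\ge N^{1/m}/2$, the number of calls is at most
$$b^{m-1}+(m-1)N/b\le2mN^{1-1/m}.$$
The call locations depend only on $w$ and lie in $B(w,2)$. The formula for $F$ shows that the scheme is faithful and order-preserving.

Now let $w',w''\in B(w,\rho/2)$ and $r<m$. Then $K_{r+1}(w'')\subseteq K_r(w')$. For every $p\in[b]^{r-1}$, it follows that
$$\emptyset\ne Q_{r+1}\bigl(w'',(p,c_{w'}(p))\bigr)\subseteq Q_r(w',p).\tag{3}$$
Taking minima of $u$ and then the maximum over $p$ gives $F_r(w')\le F_{r+1}(w'')$. Summing over $r<m$ yields
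$$m\bigl(F(w')-F(w'')\bigr)\le F_m(w')-F_1(w'')\le\operatorname{osc}_{B(w,2)}u .$$
The last step holds because all calls made for $w'$ and $w''$ lie within $1+m\rho<2$ of $w$. Finally, $\rho/2=\delta/(16mN)$ for $\delta=2$. ∎

**Proof of part 2.** Choose $\eta<\eta'<1/(m-1)$ and a triangulation as in (G3). Let $P(v)$ be the set of coordinates read at the vertex $v$. Fix $t\in\Delta$, and let $v_1,\dots,v_m$ be vertices with positive weight at $t$, repetitions allowed. We claim that
$$P(v_1)\cap\dots\cap P(v_m)\cap\operatorname{supp}t\ne\emptyset.\tag{4}$$

If not, partition $\operatorname{supp}t$ into possibly empty sets $S_1,\dots,S_m$ with $S_r\cap P(v_r)=\emptyset$. Let $x^r$ be the indicator vector of $S_1\cup\dots\cup S_r$, with $x^0=0$. Then $G(v_r,x^{r-1})=G(v_r,x^r)$ for all $r$, and $|G(v_r,x^r)-G(v_{r+1},x^r)|\le\eta'$ for $r<m$. By (G2),
$$1=G(v_m,x^m)-G(v_1,x^0)\le(m-1)\eta'<1,$$
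a contradiction. This proves (4).

Define the continuous functions $a_i(t)=\sum_{v:\,i\in P(v)}\beta_v(t)$. They satisfy $\sum_ia_i(t)\le k$. Drawing $v_1,\dots,v_m$ independently with probabilities $\beta_v(t)$, we obtain from (4) that
$$\sum_{i\in\operatorname{supp}t}a_i(t)^m\ge1 .$$
Hence $a_i(t)\ge k^{-1/(m-1)}$ for some $i\in\operatorname{supp}t$. By the KKM lemma, there is a point at which this inequality holds for all $i$. At that point $nk^{-1/(m-1)}\le k$, which gives $k\ge n^{1-1/m}$. ∎

**Proof of part 3.** Choose $\eta<\eta'<1$ and a triangulation as in (G3). Let $P(v)$ be the set of coordinates read at $v$ on the input $0$. Let $P'(v)$ be the set of coordinates in $\operatorname{supp}v$ that are read at $v$ on the indicator vector of $\operatorname{supp}v$.

If $v,v'$ share a simplex, then $P(v)\cap P'(v')\ne\emptyset$. Otherwise, the indicator vector $x$ of $P'(v')$ would be consistent with both runs. By (G2), we would have $G(v,x)=0$ and $G(v',x)=1$, contrary to (G3).

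Define $a_i$ from $P$ as above, and $a_i'$ from $P'$ in the same way. Then
$$\sum_ia_i(t)a_i'(t)\ge1,\qquad\sum_ia_i(t)\le k,\qquad\sum_ia_i'(t)\le k,$$
and $a_i'(t)=0$ for $i\notin\operatorname{supp}t$. Thus $a_i(t)\ge1/k$ for some $i\in\operatorname{supp}t$. The KKM lemma gives $n/k\le k$. ∎

### A.5 Proof of Proposition 1

**Proof.** Normalize the two values to $0$ and $1$, and take $\delta=2$. Let $Q(w)$ be the set of all calls of Algorithm 1 with $m=2$. Then $|Q(w)|\le\kappa:=4\sqrt N$. By (3), $Q(w')$ meets $Q(w'')$ whenever $\|w'-w''\|_\infty\le\rho$.

Take a periodic triangulation of $\mathbb R^N$ of mesh at most $\rho$. Let $V(w)$ be the set of vertices with positive weight at $w$, and let $v(w)$ be one of largest weight. The barycentric weights are uniformly Lipschitz, so $v(w')\in V(w)$ whenever $\|w-w'\|_\infty$ is below a fixed positive constant. Put
$$H_1(w)=\min_{Q(v(w))}u,\qquad H_3(w)=\max_{Q(v(w))}u .$$

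We compute an intermediate value $H_2(w)$ by the standard greedy method for separating two families of certificates. For $c\in\{0,1\}$, maintain the list $V_c$ of those $v\in V(w)$ for which every point of $Q(v)$ called so far in this computation had value $c$. Initially both lists equal $V(w)$.

While both lists are nonempty, let $\alpha_c(q)$ be the fraction of $v\in V_c$ with $q\in Q(v)$. For $v\in V_0$ and $v'\in V_1$, the sets $Q(v)$ and $Q(v')$ meet, and no common point has been called. So $\sum_q\alpha_0(q)\alpha_1(q)\ge1$, where the sum is over uncalled points. Also $\sum_q\alpha_c(q)\le\kappa$. For each $c$, the points with $\alpha_c(q)<1/(2\kappa)$ thus contribute less than $1/2$ to the first sum. Hence some uncalled $q$ has $\alpha_0(q),\alpha_1(q)\ge1/(2\kappa)$.

Calling this point removes at least a $1/(2\kappa)$ fraction of one list. Since $|V(w)|\le N+1$, one list is empty after $O(\kappa\log N)$ calls. Set $H_2(w)=1$ if $V_0$ is empty, and $H_2(w)=0$ otherwise.

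If $u\equiv c$ on $Q(v)$ for some $v\in V(w)$, then $V_c$ never becomes empty, so $H_2(w)=c$. Consequently,
$$H_1(w')\le H_2(w)\le H_3(w')$$
for all sufficiently close $w,w'$. All calls lie within $1+2\rho<2$ of the input. The summation used for Theorem 2(1) now shows that $(H_1+H_2+H_3)/3$ is $1/3$-continuous. It is faithful because $H_1=H_2=H_3=u$ wherever $u$ is constant on $B(w,2)$. ∎

### A.6 Proof of Theorem 3

Define $G$ from $F$ as in Observation 1. Property (G2) still holds, and each call still depends on at most one coordinate of $x\in\{0,1\}^n$. Triangulate $\Delta$ so that every $G(\cdot,x)$ is affine on every simplex. The interior of each $N$-dimensional simplex contains a point at which the procedure is correct for all $x$.

**Proof of part 1.** At such a point, the procedure is a binary decision tree of depth at most $k$. It therefore outputs at most $d=2^k$ different gradients. Thus the map
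$$\Phi(t)=\bigl(G(t,x)\bigr)_{x\in\{0,1\}^n}$$
has rank at most $d$ on each simplex. Differences of points of $\Phi(\Delta)$ lie in finitely many linear subspaces of dimension at most $2d+1$. A generic linear map $T$ into $\mathbb R^{2d+1}$ is injective on each of these subspaces, and hence on $\Phi(\Delta)$.

If $t$ and $t'$ have disjoint supports, then (G2), applied to the indicator vector of $\operatorname{supp}t$, gives $\Phi(t)\ne\Phi(t')$. So $T\circ\Phi$ identifies no such pair. The topological Radon theorem forces $2d+1\ge N$. ∎

**Proof of part 2.** Let $x^i$ be the indicator vector of $\{0,\dots,i\}$, with $x^{-1}=0$. Put
$$p_i(t)=G(t,x^i)-G(t,x^{i-1}).$$
By (G2), $\sum_ip_i=1$.

By (2), the calls avoid $D_i$ at every input within $\delta/4$ of $\{w(t):t\in\Delta,\ t_i=0\}$. On this convex neighborhood, the interpolants for $x^i$ and $x^{i-1}$ have equal gradients almost everywhere, so their difference is constant. By (G2), it vanishes at $w(t)$ when $t$ is any vertex of $\Delta$ other than the $i$-th. Hence $p_i(t)=0$ whenever $t_i=0$.

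The straight-line homotopy from $p=(p_0,\dots,p_N)$ to the identity therefore keeps $\partial\Delta$ outside $\Delta^\circ$. By homotopy invariance of the degree, $p(\Delta)\supseteq\Delta^\circ$. So $p$ has rank $N$ on some $N$-dimensional simplex.

At the chosen point of that simplex, the procedure reads a fixed set of at most $k$ coordinates. For every other index $i$, the function $p_i$ is constant on the simplex. As $\sum_ip_i=1$, the rank of $p$ there is at most $k-1$. Hence $k\ge N+1$. ∎
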